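# Importance Weights Suffice for Global Margin Maximization in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting, the practice of giving training examples unequal shares of the loss, has been hypothesized to have no lasting effect on classifiers trained to zero loss (Byrd & Lipton, 2019). The theory behind this hypothesis covers linear models, the kernel regime, and exact minimizers of regularized losses. We determine the best margin that fixed weights can produce when a two-layer ReLU network learns its features by gradient descent. For every finite dataset that such networks can separate, we prove that some fixed positive weights make gradient descent from a small random initialization converge to the globally maximal margin. The weights depend neither on the random seed nor on the width, and they can be realized by duplicating examples. In the same regime, unweighted training can miss the maximal margin by an arbitrarily large factor.

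## 1. Introduction

Margin maximization is a leading explanation of why overparameterized classifiers generalize. For linear models, gradient descent on the logistic loss finds the maximal margin (Soudry et al., 2018). For ReLU networks, the general guarantee is only stationarity in a non-convex margin problem (Lyu & Li, 2020), and stationary points need not be optimal (Vardi et al., 2022).

The margin problem does not involve the weights of the examples. Together with experiments, this led Byrd & Lipton (2019) to hypothesize that the effect of importance weights vanishes with training. Xu et al. (2021, Question Q1) then asked whether weights change the limiting normalized margin of a nonlinear model. They proved invariance for global minimizers of a weakly regularized loss. However, gradient descent need not find these minimizers, and the weights could decide which stationary point it does find. To our knowledge, it has remained open how good a limit the weights can select.

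**Contributions** We show that fixed weights can always select the best limit. For every separable dataset, small initialization scale, and small constant step size, there are positive weights under which a wide two-layer ReLU network converges to the global maximum margin (Theorem 4.1). We use the exact ReLU, allow degenerate data, and assume nothing about the trajectory. We also give datasets on which unweighted training attains an arbitrarily small fraction of this margin (Proposition 5.1).

Our analysis follows the network through three ranges of its norm. At small norm, weights near a solution of the dual margin problem make the optimal features outgrow all others. A fixed-point argument adjusts the weights so that these features appear in the right proportions. At intermediate norm, the network grows along an almost straight line. At large norm, an almost optimal margin improves to the optimal one.

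## 2. Related Work

**Importance weighting** Sagawa et al. (2020) show that reweighting can fail for overparameterized linear models, and Zhai et al. (2023) treat time-varying weights and networks in the kernel regime. Xu et al. (2021) observe that weights close to the dual variables accelerate linear training without changing its limit. Positive results use a different loss (Wang et al., 2022a) or early stopping (Zhao & Thrampoulidis, 2026). In contrast, we keep the logistic loss and study the limit of infinite training time.

**Global margin maximization** Gradient flow is known to reach the global maximum on orthogonally separable data (Phuong & Lampert, 2021; Wang & Pilanci, 2022) and, for leaky ReLU, on symmetric linearly separable data (Lyu et al., 2021). The closest result for general data is by Chizat & Bach (2020). On finite datasets, it requires differentiable features and assumes that the normalized network and the residuals converge. We need neither condition, but we choose the weights. Our lower bounds on the growth of the norm are related to their mirror-ascent view of training.

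**Small initialization** Maennel et al. (2018) describe early training as the ascent of each neuron on one function of the data. For a smoothed ReLU, Tsoy & Konstantinov (2024) prove that neurons near the global extrema of this function outgrow the rest. Proposition 4.5 uses this comparison of growth rates, which we prove in the form needed for the exact ReLU. Boursier & Flammarion (2024) show that early alignment can empty activation regions at any width. Proposition 5.1 relies on the same effect.

**Nonsmooth late-stage dynamics** Schechtman & Schreuder (2025) show that, once the data are separated, normalized subgradient iterates approach critical points of the margin. Like them, we approximate the iterates by a differential inclusion (Benaïm et al., 2005), but we need thresholds that are uniform in the width. We also use the link between stationary networks and convex problems restricted to their activation patterns (Wang et al., 2022b).

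## 3. Setting

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\hat v=v/\|v\|$, and $\Sigma_n$ for the probability simplex in $\mathbb R^n$. The constants $c,C>0$ depend only on the dataset and may change between lines.

**Architecture** The dataset is $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and $y_i\in\{\pm1\}$. The network is
$$f(\theta,x)=\sum_{j=1}^m u_j(v_j\cdot x)_+ .$$
Hidden biases correspond to a constant input coordinate. For a neuron $z=(u,v)$, let
$$\phi_i(z)=y_iu(v\cdot x_i)_+,\qquad \nabla\phi_i(z)=y_i\big((v\cdot x_i)_+,\;u\,\mathbf 1[v\cdot x_i>0]\,x_i\big).$$
Then $|\phi_i(z)|\le\|z\|^2/2$, $\|\nabla\phi_i(z)\|\le\|z\|$, and $z\cdot\nabla\phi_i(z)=2\phi_i(z)$.

To treat all widths together, we call any square-integrable random vector $Z\in\mathbb R^{d+1}$ that is not almost surely zero a *network*. Width $m$ corresponds to $Z=\sqrt m\,(u_J,v_J)$ with $J$ uniform. Define
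$$q_i=\mathbb E\,\phi_i(Z),\qquad \rho=\tfrac12\mathbb E\|Z\|^2,\qquad \bar q=q/\rho\in[-1,1]^n,\qquad \gamma=\min_i\bar q_i .$$
At finite width, $q_i=y_if(\theta,x_i)$ and $\rho=\|\theta\|^2/2$, so $\gamma$ is the normalized margin. For two networks of unit $L^2$ norm,
$$\|\bar q(Z)-\bar q(Z')\|_\infty\le4\|Z-Z'\|_{L^2}.\tag{1}$$
The *global maximum margin* $\gamma^*$ is the supremum of $\gamma$ over all networks. Our only assumption on the data is separability, $\gamma^*>0$.

**Objective** For weights $w\in\Sigma_n$, the loss is $L_w=\sum_iw_i\ln(1+e^{-q_i})$. Unweighted training has $w_i=1/n$.

**Optimization** We run gradient descent with a constant step size $\eta\in(0,1)$. With residuals $r_{t,i}=w_i/(1+e^{q_{t,i}})$, it reads
$$Z_{t+1}=Z_t+\alpha_t\sum_ip_{t,i}\nabla\phi_i(Z_t),\qquad \alpha_t=\eta\|r_t\|_1,\qquad p_t=\frac{r_t}{\|r_t\|_1}=:P_w(q_t).\tag{2}$$
We call $p_t$ the *effective weights* and $\sum_{s<t}\alpha_s$ the *clock*. While the clock is at most $S$, we have $\rho_t\le\rho_0e^{2S}$ and $\alpha_t\ge\eta/(1+e^{\rho_t})$. Hence, for fixed $\rho_0$ and $S$, the clock passes $S$ within $O(1/\eta)$ steps, uniformly in $w$.

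**Initialization** We set $(u_j,v_j)=\sigma\zeta_j/\sqrt m$, where the $\zeta_j$ are independent with law $\mu$. The *infinite-width run* is (2) started from $Z_0=\sigma\zeta$, $\zeta\sim\mu$.

**Assumption 3.1.** The law $\mu$ has a finite second moment and vanishes on linear hyperplanes. For each $s\in\{\pm1\}$ and each nonempty open subset $U$ of the unit sphere, $\mu(su\ge\|v\|>0,\ \hat v\in U)>0$.

This covers Gaussian entries, symmetric uniform entries, and, for $d\ge2$, the balanced initialization with Gaussian $v$ and $u=\pm\|v\|$.

## 4. Global Margin Maximization for General Data

**Theorem 4.1** (Proof in Appendix E). *Assume that $\gamma^*>0$ and that Assumption 3.1 holds. There are $\omega>0$, depending only on the dataset, and $\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and every sufficiently small $\eta>0$, there is a nonempty open subset of $\Sigma_n$ whose elements $w$ satisfy $\min_iw_i\ge\omega$ and*
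$$\lim_{m\to\infty}\Pr\Big(\lim_{t\to\infty}L_w(\theta_t)=0\ \text{ and }\ \lim_{t\to\infty}\gamma(\theta_t)=\gamma^*\Big)=1 .$$

The limit in time is taken first, so networks of finite width converge to exactly $\gamma^*$. Since an open set contains rational points, the loss itself need not be modified.

**Corollary 4.2.** *For such $\sigma$ and $\eta$, one can repeat each example a positive number of times so that the same conclusion holds for unweighted gradient descent.*

**Key challenge** It is not enough to make the optimal features grow fastest. Their proportions depend on how many neurons each attracts. If the proportions are wrong, the effective weights change substantially once the outputs reach a constant scale, and neurons may leave their activation regions. The proportions are also hard to compute, because ReLU gradient flow can branch. We therefore define the weights implicitly. The infinite-width run of gradient *descent* depends continuously on the weights, which permits a fixed-point argument.

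### 4.1. Dual Weights and Limiting Dynamics

For $p\in\Sigma_n$, let
$$G_p(v)=\sum_ip_iy_i(v\cdot x_i)_+,\qquad\text{so that}\qquad p\cdot q=\mathbb E[uG_p(v)].$$
The attainable vectors $\bar q$ form the convex hull of the compact set $\{2\phi(z):\|z\|=1\}$. Thus $\gamma^*$ is attained, and the minimax theorem gives
$$\gamma^*=\min_{p\in\Sigma_n}\max_{\|v\|=1}|G_p(v)| .$$
Fix a minimizer $\lambda$. Every network satisfies $\lambda\cdot\bar q\le\gamma^*$. A *peak* is a pair $(s,v^*)$ with $s=\pm1$, $\|v^*\|=1$, and $sG_\lambda(v^*)=\gamma^*$. Let $\mathcal R$ be the union of the rays $\{b(s,v^*):b\ge0\}$ over all peaks.

**Lemma 4.3** (Proof in Appendix A.1). *There are finitely many peaks, and every $z=(u,v)$ satisfies*
$$\tfrac12\gamma^*\|z\|^2-uG_\lambda(v)\ge c\,\mathrm{dist}(z,\mathcal R)^2.\tag{3}$$
*Moreover, some distribution $\nu$ on the peaks satisfies $\mathbb E_\nu[sG_p(v^*)]\ge\gamma^*$ for all $p\in\Sigma_n$.*

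We look for the weights in the compact convex set
$$W=\Big\{(1-\varepsilon)\lambda+\varepsilon(1-\varepsilon)w'+\tfrac{\varepsilon^2}{n}\mathbf 1:\ w'\in\Sigma_n\Big\},$$
where $\varepsilon>0$ is small. Its elements satisfy $\|w-\lambda\|_1\le2\varepsilon$ and $\min_iw_i\ge\varepsilon^2/n$. The following objects include all small-step limits of (2).

**Definition 4.4.** A *flow* consists of a measurable map $p:[0,S]\to\Sigma_n$ and a random absolutely continuous path $Z=(u,v)$ that starts at a network. Almost surely, at almost every time $T$,
$$\dot u=G_p(v),\qquad \dot v=u\sum_ip_iy_i\kappa_ix_i,\tag{4}$$
where $\kappa_i\in[0,1]$, and $\kappa_i=\mathbf 1[v\cdot x_i>0]$ whenever $v\cdot x_i\ne0$. It is a *$w$-flow* if $p=P_w(q)$.

The next two propositions apply to every $w$-flow that is defined for long enough, so uniqueness is not needed.

### 4.2. Feature Selection at a Small Scale

**Proposition 4.5** (Proof in Appendix B). *Let $\varepsilon$ be small in terms of the dataset, and let $\sigma$ be small in terms of the dataset, $\mu$, and $\varepsilon$. There is $S_1<\infty$ such that every $w$-flow with $w\in W$ and $Z(0)=\sigma\zeta$ first reaches $\rho=\varepsilon^2$ at a time $T_1\le S_1$. At that time,*
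$$\dot\rho(T_1)>0,\qquad w\cdot\bar q(T_1)\ge\gamma^*-C\varepsilon^2 .$$

**Choosing the weights** This bound controls only a weighted average of the margins. Suppose, however, that $w$ is a best response to the network it produces:
$$w\cdot\bar q(T_1)\le\tilde w\cdot\bar q(T_1)\qquad\text{for all }\tilde w\in W.\tag{5}$$
Take the element $\tilde w\in W$ whose component $w'$ is concentrated on an example of smallest margin. Then
$$\gamma^*-C\varepsilon^2\le(1-\varepsilon)\gamma^*+\varepsilon\big(\gamma(T_1)+2\varepsilon\big),\qquad\text{so}\qquad\gamma(T_1)\ge\gamma^*-C\varepsilon.\tag{6}$$
Appendix E obtains (5) from Brouwer's theorem.

### 4.3. Growth to a Large Scale

**Proposition 4.6** (Proof in Appendix C). *Fix constants $C_0,K>0$ that depend only on the dataset, and let $\varepsilon$ be small enough. Suppose that a $w$-flow with $w\in W$ has $\rho(T_1)=\varepsilon^2$ and $\gamma(T_1)\ge\gamma^*-C_0\varepsilon$. Then, at some time $T_2\le T_1+C\ln(1/\varepsilon)$,*
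$$\rho(T_2)=R:=2K\ln(2n/\varepsilon^2),\qquad\gamma(T_2)\ge\gamma^*-C\varepsilon^{1/18}.$$

**Proof sketch** Neurons near the peaks force the norm to grow at almost the largest possible rate. Any deviation of $p$ from $w$ slows this growth by a quadratic term. Hence $p$ stays close to $\lambda$, and all peaks grow equally fast.

### 4.4. Convergence in the Infinite Time Limit

**Proposition 4.7** (Proof in Appendix D). *There are $\Delta,K>0$, depending only on the dataset, such that the following holds for every width, every $\eta\in(0,1)$, and every $w$ with $w_{\min}:=\min_iw_i>0$. If some iterate of (2) satisfies*
$$\gamma_t>\gamma^*-\Delta,\qquad\rho_t>K\ln(2/w_{\min}),\tag{7}$$
*then $\rho_t\to\infty$ and $\gamma_t\to\gamma^*$.*

**Discussion** No network exceeds $\gamma^*$, so Theorem 4.1 identifies the best limiting margin over all weightings. In particular, in this regime, the limiting margin can be independent of the weights only if unweighted training is already globally optimal. The theorem is an existence result. The weights depend on $\lambda$, $\mu$, $\sigma$, and $\eta$, and the proof gives no explicit bounds on the step size or the width.

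## 5. Suboptimal Margins for Specific Data

We now show that the choice of weights cannot be dropped. Let $k\ge2$, and take unit vectors $x_1,\dots,x_k\in\mathbb R^k$ with pairwise inner products $-1/(2k)$. Label all of them $+1$, and include $x_i$ in the dataset $(16k)^{k-i}$ times. Let $\mu$ draw a uniform sign $u$ and an independent $v$ that is uniform in the ball of radius $1/2$. This law satisfies Assumption 3.1.

**Proposition 5.1** (Proof in Appendix F). *This dataset has $\gamma^*\ge1/\sqrt{2k}$. For every sufficiently small $\sigma$, and every $\eta$ sufficiently small in terms of $\sigma$, unweighted gradient descent satisfies*
$$\lim_{m\to\infty}\Pr\Big(\limsup_{t\to\infty}\gamma(\theta_t)\le1/k\Big)=1 .$$

Thus, with the same initialization and step size, the weights of Theorem 4.1 improve the limiting margin by a factor of at least $\sqrt{k/2}$.

## 6. Conclusion

Fixed importance weights can change the limiting margin of a two-layer ReLU network by an unbounded factor, and on every separable dataset they can make it globally optimal. Quantitative width bounds and extensions to deeper networks remain open.

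# Supplementary Material

Appendix A collects the tools. Appendices B–D prove the three propositions of Section 4, and Appendix E combines them. Appendix F proves Proposition 5.1.

## A. Preliminary Results

### A.1. Proof of Lemma 4.3

The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into finitely many closed convex cones. Fix a sign $s$. On each cone, $sG_\lambda(v)=g\cdot v$ for some vector $g$.

Suppose that the cone contains $v^*$, where $(s,v^*)$ is a peak. For a unit vector $v$ in the cone and $h\ge0$, we have $g\cdot(v^*+hv)\le\gamma^*\|v^*+hv\|$, with equality at $h=0$. Differentiating at $h=0$ gives
$$sG_\lambda(v)\le\gamma^*v^*\cdot v=\gamma^*-\tfrac12\gamma^*\|v-v^*\|^2.$$
So each cone contains at most one peak of sign $s$. On the unit vectors of a cone without such a peak, compactness gives $sG_\lambda\le\gamma^*-c$.

For $u,v\neq0$ and $s=\operatorname{sign}u$, the left side of (3) equals
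$$\tfrac12\gamma^*(|u|-\|v\|)^2+|u|\|v\|\big(\gamma^*-sG_\lambda(\hat v)\big).$$
If no peak has sign $s$, this is at least $c\|z\|^2$. Otherwise, for some peak $(s,v^*)$, it is at least
$$c\big((|u|-\|v\|)^2+|u|\|v\|\|\hat v-v^*\|^2\big)=c\,\big\|z-|u|(s,v^*)\big\|^2.$$
This proves (3), with the remaining cases following by continuity.

An optimal network has $\lambda\cdot\bar q\ge\gamma^*$, so (3) places it in $\mathcal R$ almost surely. Let $\nu$ give each peak the share of $\rho$ carried by its ray. Then $\mathbb E_\nu[sG_p(v^*)]=p\cdot\bar q\ge\gamma^*$. ∎

### A.2. Properties of Flows

If $h$ is absolutely continuous, then $\dot h=0$ almost everywhere on $\{h=0\}$. Hence $\frac{d}{dT}(v\cdot x_i)_+=\kappa_i\,\dot v\cdot x_i$ almost everywhere along (4). Since $\|\dot Z\|\le\|Z\|$, we may differentiate under expectations and obtain, almost everywhere,
$$\tfrac{d}{dT}(u^2-\|v\|^2)=0,\qquad\dot\rho=2\,p\cdot q,\qquad p\cdot\dot q=\mathbb E\|\dot Z\|^2,\qquad|\dot q_i|\le2\rho.\tag{8}$$

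**Lemma A.1.** *If $w$ is positive and $p=P_w(q)$, then $(w-p)\cdot q\ge\|w-p\|_1^2$. In particular, $\|w-p\|_1\le\rho$.*

*Proof.* Let $\psi(a)=\ln(1+e^a)$, so that $p_i\propto w_ie^{-\psi(q_i)}$. By Pinsker's inequality,
$$\sum_i(w_i-p_i)\psi(q_i)=\mathrm{KL}(w\|p)+\mathrm{KL}(p\|w)\ge\|w-p\|_1^2 .$$
The numbers $w_i-p_i$ sum to zero. They are nonpositive when $q_i$ is below some threshold and nonnegative above it. Since $a-\psi(a)$ is increasing, $\sum_i(w_i-p_i)(q_i-\psi(q_i))\ge0$. Adding the two bounds gives the first claim. The second follows from $\|q\|_\infty\le\rho$. ∎

Fix $\vartheta\in(0,1]$ that is at most every nonzero value of $|v^*\cdot x_i|$, over all peaks and examples. Let $\varepsilon_0=\gamma^*\vartheta^2/8$.

**Lemma A.2.** *Suppose that $\|p-\lambda\|_1\le\varepsilon_0$ on an interval. Fix a peak $(s,v^*)$, a number $\beta\in[0,1)$, and a path of (4), and write $b=v\cdot v^*$. If*
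$$su>0,\qquad\|\hat v-v^*\|<\vartheta,\qquad u^2-\|v\|^2\ge-\beta b^2$$
*hold at the start of the interval, then they hold throughout it. Moreover,*
$$u^2\ge(1-\beta)b^2,\qquad\tfrac{d}{dT}\ln b\ge(1-\beta)\,sG_p(v^*)\ge\tfrac78(1-\beta)\gamma^*.$$

*Proof.* While $\|\hat v-v^*\|<\vartheta$, we have $\kappa_i\,v^*\cdot x_i=(v^*\cdot x_i)_+$ for all $i$. Thus $\dot b=uG_p(v^*)$, and $sG_p(v^*)\ge\gamma^*-\varepsilon_0\ge\frac78\gamma^*$. As long as $su>0$ also holds, $b$ increases. By (8), the third condition then persists. It implies $u^2\ge(1-\beta)b^2$, which keeps $su$ away from zero and gives the growth bound.

Finally, the cosine $a=\hat v\cdot v^*$ is positive and satisfies
$$\dot a=\frac{su}{\|v\|}\big(sG_p(v^*)-a\,sG_p(\hat v)\big)\ge\frac{su}{\|v\|}\big(\gamma^*(1-a)-2\varepsilon_0\big).$$
The right side is positive when $1-a>\vartheta^2/4$. Hence $1-a=\frac12\|\hat v-v^*\|^2$ never reaches $\vartheta^2/2$. ∎

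### A.3. From Gradient Descent to Flows

**Lemma A.3.** *Consider a sequence of runs of (2), with arbitrary initial networks and weights. Assume that the largest increment $\alpha_t$ taken before the clock passes $S$ tends to zero. Multiply each trajectory by a constant so that $\rho_0=1$. Then, along a subsequence, $(q,\rho)$ converge uniformly in the clock, and $p$ converges weak-\* in $L^\infty[0,S]$, to the corresponding quantities of a flow. If all runs start from the same network, no rescaling is needed, and the flow starts from that network.*

*Proof.* Interpolate $Z$ linearly in the clock, and extend $p$ as a step function. Reweight the probability measure by $\|Z_0\|^2/2$, and multiply each path by $\sqrt2/\|Z_0\|$. By homogeneity, this preserves $q$, $\rho$, and the recursion with the given $\alpha_t$ and $p_t$.

All paths are now uniformly bounded and uniformly Lipschitz. Hence their laws converge weakly along a subsequence, and we may assume that $p$ converges weak-\*. The functions $q$ and $\rho$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. If the initial network is common, we skip both normalizations. The bounds $\|Z\|,\|\dot Z\|\le e^S\|Z_0\|$ then give tightness and uniform integrability.

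Every path in the support of the limit law is a uniform limit of paths of the runs. For these paths, along a further subsequence, $p_i\mathbf 1[v\cdot x_i>0]$ has a weak-\* limit between $0$ and $p_i$. This limit equals $p_i$ on the open set of times where the limit path has $v\cdot x_i>0$, and it equals $0$ where $v\cdot x_i<0$. So it has the form $p_i\kappa_i$. All other factors in the integrated recursion converge uniformly, which gives (4). ∎

### A.4. Dependence on the Weights and the Width

**Lemma A.4.** *Fix $\sigma>0$, $\eta\in(0,1)$, and a step $t$. In the infinite-width run, $(q_t,\rho_t)$ is continuous in $w$, and $\rho_t>0$. For each $w$, the values of $(q_t,\rho_t)$ at width $m$ converge to it in probability.*

*Proof.* Let $\Phi_t(z;\mathbf r)$ be the result of $t$ updates of a neuron $z$ with prescribed residuals $\mathbf r=(r_0,\dots,r_{t-1})$, where $\|r_s\|_1\le1$. Each update multiplies the neuron by a matrix $I+A$ with $\|A\|\le\eta<1$. For fixed $\mathbf r$, the matrix is determined by the activation pattern.

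Every iterate is therefore the image of $z$ under one of finitely many invertible matrices. In particular, $\rho_t>0$. Separability gives $x_i\ne0$, so by Assumption 3.1, almost surely no iterate of $\sigma\zeta$ has $v\cdot x_i=0$. Consequently, $\Phi_t(\sigma\zeta;\cdot)$ is almost surely continuous at $\mathbf r$.

Let $F$ be one of the functions $\phi_i$ or $\|\cdot\|^2/2$. Since $\|\Phi_t(z;\cdot)\|\le2^t\|z\|$, dominated convergence gives
$$\lim_{\xi\to0}\ \mathbb E\sup_{\|\mathbf r'-\mathbf r\|\le\xi}\big|F(\Phi_t(\sigma\zeta;\mathbf r'))-F(\Phi_t(\sigma\zeta;\mathbf r))\big|=0.\tag{9}$$
The residual $r_s$ is a continuous function of $(w,q_s)$. Continuity in $w$ thus follows from (9) by induction on $t$.

For the last claim, assume inductively that the residuals at width $m$ converge in probability to the infinite-width residuals $\mathbf r$. Apply the law of large numbers to $F(\Phi_t(\sigma\zeta_j;\mathbf r))$ and to the supremum in (9), and then let $\xi\to0$. ∎

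## B. Proof of Proposition 4.5

Take $\sigma$ small enough that $\rho(0)<\varepsilon^2$. While $\rho\le\varepsilon^2$, Lemma A.1 gives $\|p-\lambda\|_1\le2\varepsilon+\varepsilon^2\le\varepsilon_0$.

**Growth of the norm** By Assumption 3.1, for each peak, the initial neuron satisfies the conditions of Lemma A.2 with $\beta=0$ with positive probability. Such neurons have $\|Z\|^2/2\ge b^2$. Hence, for each peak,
$$\rho(T)\ge c_\mu\,\rho(0)\exp\Big(2\int_0^TsG_p(v^*)\Big),$$
where $c_\mu>0$ depends only on $\mu$ and the dataset. Averaging the logarithms over $\nu$ gives $\rho(T)\ge c_\mu\rho(0)e^{2\gamma^*T}$. This bounds $T_1$ from above, uniformly over $w\in W$ and over flows.

By (8), $\frac{d}{dT}\ln\rho=2\,p\cdot\bar q\le2$. Thus $T_1\ge\frac12\ln(\varepsilon^2/\rho(0))$, and for small $\sigma$,
$$\frac1{T_1}\int_0^{T_1}p\cdot\bar q\ \ge\ \gamma^*+\frac{\ln c_\mu}{2T_1}\ \ge\ \gamma^*-\varepsilon^2 .$$
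So at some time $T_0\le T_1$, we have $p\cdot\bar q\ge\gamma^*-\varepsilon^2$ and hence $w\cdot\bar q\ge\gamma^*-2\varepsilon^2$.

**Persistence of the growth rate** The Cauchy–Schwarz inequality gives $\mathbb E\|\dot Z\|^2\ge\dot\rho^2/(2\rho)=2\rho(p\cdot\bar q)^2$. Using (8) and $\|p-w\|_1\le\rho$,
$$\frac{d}{dT}(w\cdot\bar q)=\frac{w\cdot\dot q}{\rho}-2(w\cdot\bar q)(p\cdot\bar q)\ge2(p\cdot\bar q)\,(p-w)\cdot\bar q-2\rho\ge-4\rho .$$
Consider times in $[T_0,T_1]$. As long as $p\cdot\bar q\ge\gamma^*/2$, we have $\dot\rho\ge\gamma^*\rho$, so $\int_{T_0}^T\rho\le\varepsilon^2/\gamma^*$. Therefore,
$$w\cdot\bar q\ge\gamma^*-(2+4/\gamma^*)\varepsilon^2,\qquad p\cdot\bar q\ge w\cdot\bar q-\varepsilon^2>\gamma^*/2 .$$
By continuity, these bounds hold up to $T_1$. They give both claims. ∎

## C. Proof of Proposition 4.6

Write $\delta=\varepsilon^{1/4}$ and $\rho_1=\varepsilon^2$.

**A reference network** At time $T_1$, we have $\lambda\cdot\bar q\ge\gamma^*-C\varepsilon$. By (3), $\mathbb E\,\mathrm{dist}(Z,\mathcal R)^2\le C\varepsilon\rho_1$. Call a neuron *good* if, at time $T_1$, it is nonzero and $\mathrm{dist}(Z,\mathcal R)\le\delta\|Z\|$. The other neurons contribute at most $C\delta^2\rho_1$ to $\mathbb E\|Z\|^2$.

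Assign to each good neuron the peak $(s,v^*)$ of its nearest ray, and let $b=v\cdot v^*$. At time $T_1$, the neuron satisfies the conditions of Lemma A.2 with $\beta=C\delta$, and $\|Z-b(s,v^*)\|\le C\delta\|Z\|$.

Define $Z^*=b(T_1)(s,v^*)$ on good neurons and $Z^*=0$ on the others. Then $\|Z(T_1)-Z^*\|_{L^2}\le C\delta\sqrt{\rho_1}$. By (1), the quantities $\rho^*$ and $\bar q^*$ of this network satisfy
$$|\rho^*/\rho_1-1|\le C\delta,\qquad\bar q^*_i\ge\gamma^*-C\delta\ \text{ for all }i,\qquad\bar q_i^*\le\gamma^*+C\delta\ \text{ if }\lambda_i>0.\tag{10}$$
The last bound follows from the second one and $\lambda\cdot\bar q^*\le\gamma^*$.

Let $I$ be the maximal interval starting at $T_1$ on which $\|p-\lambda\|_1\le\varepsilon_0$ and $\rho\le R$. Both inequalities are strict at $T_1$. Fix $T\in I$ and put $\tau=T-T_1$. Lemma A.2 gives $\rho(T)\ge c\rho_1e^{\gamma^*\tau}$, so $\tau\le C\ln(1/\varepsilon)$.

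**Bounding the effective weights on average** Apply Lemma A.2, followed by Jensen's inequality for the probability density $b(T_1)^2/\rho^*$ on good neurons. Under this density, the mean of $sG_p(v^*)$ is $p\cdot\bar q^*$. We get
$$\rho(T)\ge(1-\beta)\,\mathbb E[b(T)^2;\text{good}]\ge(1-\beta)\rho^*\exp\Big(2(1-\beta)\int_{T_1}^Tp\cdot\bar q^*\Big).$$
By (10),
$$\ln(\rho(T)/\rho_1)\ge2\gamma^*\tau-C\delta(1+\tau).$$
On the other hand, $w\cdot\bar q\le\gamma^*+2\varepsilon$, so (8) and Lemma A.1 give
$$\ln(\rho(T)/\rho_1)\le2\gamma^*\tau+4\varepsilon\tau-\frac2R\int_{T_1}^T\|p-w\|_1^2.\tag{11}$$
Hence the last integral is at most $CR\delta(1+\tau)$. Since $R$ and $\tau$ are $O(\ln(1/\varepsilon))$, the Cauchy–Schwarz inequality yields, for small $\varepsilon$,
$$\int_{T_1}^T\|p-\lambda\|_1\le2\varepsilon\tau+C\sqrt{R\delta\tau(1+\tau)}\le\varepsilon^{1/9}.$$

**Bounding the direction** Since $sG_p(v^*)\ge\gamma^*-\|p-\lambda\|_1$, every good neuron satisfies
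$$b(T)\ge b(T_1)\exp(\gamma^*\tau-2\varepsilon^{1/9}),\qquad su(T)\ge(1-\beta)b(T).$$
Together with (10) and (11), this gives
$$\frac{\mathbb E[Z(T)\cdot Z^*]}{\|Z(T)\|_{L^2}\|Z^*\|_{L^2}}\ge\frac{(2-\beta)\rho^*\exp(\gamma^*\tau-2\varepsilon^{1/9})}{2\sqrt{\rho(T)\rho^*}}\ge1-C\varepsilon^{1/9}.$$
By (1), we conclude that
$$\|\bar q(T)-\bar q^*\|_\infty\le C\varepsilon^{1/18}.\tag{12}$$

**Closing the argument** Let $\xi=CR\varepsilon^{1/18}$, which tends to zero with $\varepsilon$. By (10) and (12), $q_i\ge\gamma^*\rho-\xi$ for all $i$, and $q_i\le\gamma^*\rho+\xi$ on the support of $\lambda$. That support has $w$-mass at least $1-\varepsilon$. Since $\ln(1+e^a)$ is increasing and 1-Lipschitz,
$$p_i\le\frac{e^{2\xi}}{1-\varepsilon}\,w_i\qquad\text{for all }i .$$
For small $\varepsilon$, this implies $\|p-\lambda\|_1\le\varepsilon_0/2$ throughout $I$. So $I$ ends at a time $T_2$ with $\rho(T_2)=R$. The margin bound follows from (10) and (12). ∎

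## D. Proof of Proposition 4.7

### D.1. Stationary Margins

Call a network with $\gamma>0$ *stationary* if, for some $p\in\Sigma_n$ supported on the minimizers of $q_i$, almost surely
$$\gamma u=G_p(v),\qquad\gamma v=ug,\qquad g=\sum_ip_iy_i\kappa_ix_i,$$
with $\kappa_i$ as in Definition 4.4. We claim that stationary networks have only finitely many margins.

Since $G_p(v)=g\cdot v$, a nonzero neuron of a stationary network has $|u|=\|v\|$ and $\|g\|=\gamma$. Define the *pattern* of a neuron as $(\operatorname{sign}(v\cdot x_i))_i\in\{-1,0,1\}^n$. Every neuron $z'=(u',v')$ with the same pattern satisfies
$$u'G_p(v')=u'\,g\cdot v'\le\gamma\|z'\|^2/2.$$
Consider the set of patterns that nonzero neurons take with positive probability. Any network $Z'$ with the same set has $\gamma(Z')\le p\cdot\bar q(Z')\le\gamma$. By symmetry, two stationary networks with the same set have the same margin. There are finitely many such sets, which proves the claim.

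Choose $\Delta\in(0,\gamma^*/2]$ such that no stationary margin lies in $[\gamma^*-\Delta,\gamma^*)$.

### D.2. Progress over One Window

Let $S=\gamma^*/32$. A *window* starts at some step $t$ and ends at the first step $t'$ at which the clock has advanced by at least $S$. By (1), a step with increment $\alpha$ changes $\gamma$ by at most $8\alpha$. So if $\gamma_t\ge\gamma^*-\Delta$, then for $t\le s<t'$,
$$\gamma_s\ge\gamma^*/4,\qquad\rho_{s+1}\ge(1+\alpha_s\gamma^*/2)\rho_s,\qquad\alpha_s\le e^{-\gamma^*\rho_s/4},\qquad p_{s,i}\le\frac{2}{w_{\min}}e^{-\rho_s(\bar q_{s,i}-\gamma_s)}.\tag{13}$$

**Claim.** For each $\xi\in(0,\Delta)$, there are $c_\xi,K_\xi>0$, depending only on $\xi$ and the dataset, with the following property. If $\gamma_t\ge\gamma^*-\Delta$ and $\rho_t\ge K_\xi\ln(2/w_{\min})$, then
$$\min_{t\le s\le t'}\gamma_s\ge\gamma_t-\xi,\qquad\gamma_{t'}\ge\min\{\gamma_t+c_\xi,\ \gamma^*-\xi\}.\tag{14}$$

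*Proof.* Otherwise, for every $l\in\mathbb N$, some window violates (14) with $K_\xi=l$ and $c_\xi=1/l$. By (13), the increments in these windows tend to zero. Lemma A.3 gives a limit flow on $[0,S]$.

Wherever $\bar q_{s,i}-\gamma_s\ge a>0$, (13) gives $p_{s,i}\le2^{1-la}$ for $l\geq 1/a$. Hence the limit $p$ is supported on the minimizers of $q_i$ at almost every time.

At almost every time, all minimizing coordinates of $q$ have the same derivative as $\min_iq_i$. So (8) gives $\frac{d}{dT}\min_iq_i=\mathbb E\|\dot Z\|^2$ and $\dot\rho=2\gamma\rho$. Therefore,
$$\dot\gamma=\frac{\mathbb E\|\dot Z\|^2}{\rho}-2\gamma^2=\frac{\mathbb E\|\dot Z-\gamma Z\|^2}{\rho}\ge0 .$$
By uniform convergence, the first inequality of (14) holds for large $l$ in the subsequence. So the second one fails, and $\gamma(S)\le\min\{\gamma(0),\gamma^*-\xi\}$.

Then $\gamma$ is constant, with a value in $[\gamma^*-\Delta,\gamma^*-\xi]$, and $\dot Z=\gamma Z$ almost everywhere. By Fubini's theorem, $Z(T)$ is stationary for some $T$. This contradicts the choice of $\Delta$. ∎

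### D.3. Iterating the Windows

Take $K=K_{\Delta/2}$, and split the run into consecutive windows starting from an iterate that satisfies (7). Each window is finite because the clock diverges. By (13) and (14), every window starts with margin at least $\gamma^*-\Delta$ and multiplies $\rho$ by at least $1+S\gamma^*/2$. Hence $\rho_t\to\infty$.

For any $\xi\in(0,\Delta)$, the claim therefore applies to all late windows. After finitely many of them, every window starts with margin at least $\gamma^*-\xi$. Thus $\liminf_t\gamma_t\ge\gamma^*-2\xi$. Letting $\xi\to0$ finishes the proof. ∎

## E. Proof of Theorem 4.1

Take $\Delta$ and $K$ from Proposition 4.7, and let $C_0$ be the constant in the margin bound of (6). Fix $\varepsilon$ small enough for Propositions 4.5 and 4.6, and such that the error $C\varepsilon^{1/18}$ in the latter is below $\Delta$. This choice depends only on the dataset. Fix any $\sigma$ allowed by Proposition 4.5. Let $S$ exceed the sum of the time bounds in the two propositions.

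**The fixed point** For the infinite-width run with step size $\eta$ and weights $w\in W$, define
$$M_t=\max_{s\le t}\rho_s,\qquad\chi(a)=\min\Big\{1,\frac{(a-\varepsilon^2)_+}{\eta}\Big\},\qquad Q_\eta(w)=\sum_{t=1}^{\lceil\eta^{-2}\rceil}\big(\chi(M_t)-\chi(M_{t-1})\big)\,\bar q_t .$$
The vector $Q_\eta(w)$ records the normalized margins when $\rho$ first crosses $\varepsilon^2$. By Lemma A.4, it is continuous in $w$.

Let $\Pi_W$ be the Euclidean projection onto $W$. By Brouwer's theorem, the map $w\mapsto\Pi_W(w-Q_\eta(w))$ has a fixed point $w_\eta$. The optimality condition of the projection gives
$$w_\eta\cdot Q_\eta(w_\eta)\le\tilde w\cdot Q_\eta(w_\eta)\qquad\text{for all }\tilde w\in W.\tag{15}$$

**Small step sizes** We claim that, for all sufficiently small $\eta$, the infinite-width run with weights $w_\eta$ satisfies (7) at some step. Suppose that this fails along a sequence $\eta\to0$. Passing to a subsequence, $w_\eta\to w\in W$, and Lemma A.3 gives a limit flow on $[0,S]$ that starts from $\sigma\zeta$. Since $q$ converges uniformly, this is a $w$-flow.

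By Proposition 4.5, its norm $\rho$ first reaches $\varepsilon^2$ at a time $T_1$, with a positive derivative. So, for every small $\xi>0$,
$$\max_{[0,T_1-\xi]}\rho<\varepsilon^2<\rho(T_1+\xi).$$
The clock passes $S$ within $O(1/\eta)$ steps. Thus, for small $\eta$ in the subsequence, the coefficients in $Q_\eta(w_\eta)$ are nonnegative, sum to one, and vanish at clock times farther than $2\xi$ from $T_1$. Consequently, $Q_\eta(w_\eta)\to\bar q(T_1)$, and (15) becomes (5).

Now (6) and Proposition 4.6 give a time $T_2<S$ with
$$\gamma(T_2)>\gamma^*-\Delta,\qquad\rho(T_2)=2K\ln(2n/\varepsilon^2).$$
All weights in $W$ are at least $\varepsilon^2/n$. By uniform convergence, the runs in the subsequence eventually satisfy (7), a contradiction.

**Finite width** Fix such an $\eta$ and a step $t$ at which (7) holds. Its inequalities are strict. By Lemma A.4, they hold for the infinite-width run for all $w$ in a neighborhood of $w_\eta$ in $\Sigma_n$. Shrink this neighborhood so that $w_{\min}\ge\omega:=\varepsilon^2/(2n)$ on it.

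For each such $w$, Lemma A.4 shows that (7) holds at width $m$ with probability tending to one. On that event, Proposition 4.7 gives $\gamma_t\to\gamma^*$ and $\rho_t\to\infty$. Hence $L_w(\theta_t)\le e^{-\gamma_t\rho_t}\to0$. ∎

## F. Proof of Proposition 5.1

Put $\xi=1/(2k)$. The Gram matrix of $x_1,\dots,x_k$ is positive definite, so these vectors exist and are linearly independent. A single neuron with $u=\|v\|$ and $v\propto\sum_ix_i$ has margin $\sqrt{(1-\xi(k-1))/k}\ge1/\sqrt{2k}$.

Unweighted training is equivalent to training on the $k$ distinct points with weights satisfying $w_{i+1}=\xi w_i/8$. We use the scaling of (2), so initially $|u|=\sigma\le1$ and $\|v\|\le\sigma/2$. Call a neuron positive or negative according to the initial sign of $u$. Call it *active on $i$* if $h_i=v\cdot x_i>0$.

For a positive neuron, $u$ never decreases, and one step changes $h_i$ by
$$\eta u\Big(r_i\mathbf 1[h_i>0]-\xi\sum_{l\ne i}r_l\mathbf 1[h_l>0]\Big).\tag{16}$$
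Hence its active set can only shrink. By linear independence, there is $c\in(0,1)$ such that the following event has probability tending to one: for every $i$, at least a fraction $c$ of the neurons are positive and initially active on $i$ alone. We work on this event.

**Negative neurons stay negative** We show by induction that they satisfy $-\sigma\le u<-\|v\|$. Assume this up to step $t$, and let $A_{s,i}=\eta\sum_{s'<s}r_{s',i}$. The positive neurons active on $i$ alone have $h_i\ge\sigma A_{s,i}$. So $q_{s,i}\ge c\sigma^2A_{s,i}-\sigma^2$ for $s\le t$. Since $r_{s,i}\le e^{-q_{s,i}}$,
$$\sum_{s\le t}\alpha_s^2\le k\eta\sum_i\sum_{s\le t}(A_{s+1,i}-A_{s,i})\,e^{\sigma^2-c\sigma^2A_{s,i}}\le\frac{e^2k^2\eta}{c\sigma^2}\le\frac12$$
for small $\eta$.

One step decreases $u^2-\|v\|^2$ by at most $\alpha_s^2u^2$. Thus this quantity is at least $\frac34\sigma^2-\frac12\sigma^2>0$ at step $t+1$. Also, $u_t\le u_{t+1}\le u_t+\alpha_t\|v_t\|<0$. This completes the induction.

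**Positive neurons specialize** Let $M=8/\xi$ and $t_i=\lceil M/(\eta w_i)\rceil$. We show by induction on $i$ that, at step $t_i$, no positive neuron is active on both $i$ and a larger index.

Consider a positive neuron that is active on $i$ at a step $t\le t_i$. By the induction hypothesis, it was active on an index $l<i$ only before step $t_l$. Its norm has therefore grown by a factor of at most
$$\exp\Big(\sum_{l<i}\eta w_lt_l+\sum_{l\ge i}\eta w_lt_i\Big)\le e^{k(M+1)}.$$
For $\sigma\le e^{-k(M+1)}$, this gives $q_{t,i}\le1$, and hence $r_{t,i}\ge w_i/4$, for all $t\le t_i$.

Suppose that a positive neuron is still active on $i$ and on some $j>i$ at step $t_i$. By (16), each earlier step decreased $h_j$ by at least $\eta\sigma(\xi w_i/4-w_j)\ge\eta\sigma\xi w_i/8$. The total decrease is at least $\sigma$, whereas initially $h_j\le\sigma/2$. This is a contradiction.

After step $t_k$, each positive neuron is active on at most one point, and negative neurons contribute nonpositively to every $q_i$. Therefore $\sum_{i=1}^kq_i\le\rho$, which gives $\gamma\le1/k$. ∎
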